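\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=2cm,right=1.5cm,top=1.5cm,bottom=1.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\PSL}{\mathrm{PSL}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\A}{\mathcal{A}}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
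\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The longest arcs, finite distance and global hyperbolicity\\ for left-invariant (sub-)Lorentzian structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Global hyperbolicity implies the existence of the longest arcs, and their existence implies that the distance is finite.
We find the dimensions in which these implications can be reversed for left-invariant Lorentzian and sub-Lorentzian structures, given by quadratic forms, on simply connected Lie groups.
The three properties are equivalent if the group has dimension at most four, and also in any dimension if its commutator subgroup is abelian.
Both bounds are sharp. On a five-dimensional solvable group of derived length three we construct two left-invariant Lorentzian metrics.
The first is not globally hyperbolic, but has a longest arc to every attainable point.
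The second has finite distance, but has no longest arc to any point at distance greater than $4\pi$.
\end{abstract}

\section{\label{sec-intro}Introduction}

We begin with the structures under study and the three properties to be compared.

\begin{definition}
\label{def-structure}
\emph{A left-invariant (sub-)Lorentzian structure} on a connected Lie group $G$ with Lie algebra $\g$ consists of a subspace $\Delta$ generating $\g$,
a quadratic form $q$ of signature $(-,+,\dots,+)$ on $\Delta$, and one of the two closed convex halves $C$ of the cone $\{u \in \Delta \mid q(u,u) \leqslant 0\}$.
The structure is \emph{Lorentzian} if $\Delta = \g$.

A Lipschitz curve $g(t)$ is \emph{admissible} if its \emph{control} $u = g^{-1}\dot g$ lies in $C$ almost everywhere.
Its \emph{length} is $\int \nu(u)\,dt$, where $\nu(u) = \sqrt{-q(u,u)}$.
If $g_1$ is attainable from $g_0$, then \emph{the distance} $\dist(g_0,g_1) \in [0,+\infty]$ is the supremum of the lengths of admissible curves from $g_0$ to $g_1$.
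A curve realizing this supremum is \emph{a longest arc}.
\end{definition}

Let $\A^+_g$ be the set of points attainable from $g$, and let $\A^-_g$ be the set of points from which $g$ is attainable. Consider the following properties.

\smallskip
\noindent (H) \emph{Global hyperbolicity}: there are no nonconstant closed admissible curves, and all the sets $\A^+_{g_0} \cap \A^-_{g_1}$ are compact.\\
(E) \emph{Existence}: there is a longest arc from $g_0$ to $g_1$ whenever $g_1 \in \A^+_{g_0}$.\\
(F) \emph{Finiteness}: $\dist(g_0,g_1) < +\infty$ whenever $g_1 \in \A^+_{g_0}$.
\smallskip

The implication (H)$\Rightarrow$(E) is the Avez--Seifert theorem~\cite{bee}. For the sub-Lorentzian case see~\cite{grochowski,sachkov-exist} and~\cite[Th.~3]{lp}.
The implication (E)$\Rightarrow$(F) is obvious.
On general Lorentzian manifolds neither can be reversed: consider a Minkowski half-plane bounded by a timelike line, and the punctured Minkowski plane.
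The classical converse requires the distance to be finite for all metrics in a conformal class of a strongly causal spacetime~\cite[Ch.~4]{bee}.

Nothing can be cut out of a Lie group without destroying invariance, and the known left-invariant examples suggest that the three properties go together.
Yu.\,L.~Sachkov~\cite{sachkov-lob} showed that a left-invariant Lorentzian metric on the affine group of the line is either globally hyperbolic or has points at infinite distance.
For examples on the group $\widetilde{\SL}_2(\R)$ see~\cite{grong-vasilev,podobryaev-so11}.
The general existence theorem of L.\,V.~Lokutsievskiy and A.\,V.~Podobryaev~\cite{lp} and its refinement~\cite{beden} have hypotheses that imply~(H).
Using this theorem, A.\,V.~Podobryaev~\cite{podobryaev} proved~(E) on simply connected groups when $C \cap [\g,\g] = 0$, and on $\widetilde{\SL}_2(\R)$ when $C$ lies inside the cone of the Killing form.
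This covers a part of the three-dimensional contact structures.

Two questions arise. Can a left-invariant problem have all its longest arcs without being globally hyperbolic?
Is infinite distance the only obstruction to their existence? The answers depend on the dimension.

\begin{theorem}
\label{th-equiv}
Let $G$ be a simply connected Lie group such that $\dim G \leqslant 4$ or the algebra $[\g,\g]$ is abelian.
Then properties \emph{(H)}, \emph{(E)} and \emph{(F)} are equivalent for every left-invariant (sub-)Lorentzian structure on $G$.
\end{theorem}

In particular, this applies to all three-dimensional contact sub-Lorentzian structures on simply connected groups considered in~\cite{podobryaev},
and to all four-dimensional spacetimes that are simply connected Lie groups with a left-invariant metric.
Neither geodesic completeness nor any causality condition is assumed.

Now take the Minkowski space $\R^{1,2}$ with the metric $-2\,dt\,dy + dx^2$. Let $G_5$ be the group of its isometries of the form
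$$
\xi \mapsto
\left(\begin{array}{ccc} r & 0 & 0 \\ rb & 1 & 0 \\ rb^2/2 & b & 1/r \end{array}\right) \xi +
\left(\begin{array}{c} t \\ x \\ y \end{array}\right), \qquad r > 0, \quad b,t,x,y \in \R.
$$
It is simply connected and solvable of derived length three. A basis of left-invariant 1-forms is
$$
\omega_1 = \frac{dt}{r}, \quad \omega_2 = dx - b\,dt, \quad \omega_3 = r\Bigl(dy - b\,dx + \frac{b^2}{2}\,dt\Bigr), \quad \omega_4 = \frac{dr}{r}, \quad \omega_5 = r\,db.
$$
Since $-2\omega_1\omega_3 + \omega_2^2 = -2\,dt\,dy + dx^2$, the formula
\begin{equation}
\label{eq-metrics}
q_k = -2\,dt\,dy + dx^2 + (\omega_2 + \omega_4)^2 + (\omega_5 + k\omega_3)^2, \qquad k = 0,1,
\end{equation}
defines two left-invariant Lorentzian metrics. We choose the cones on which $dt \geqslant 0$, and call $(t,x,y) \in \R^{1,2}$ \emph{the projection} of a point of $G_5$.

\begin{theorem}
\label{th-five}
\emph{(1)} The metric $q_0$ has property \emph{(E)}, but is not globally hyperbolic.\\
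\emph{(2)} The metric $q_1$ has property \emph{(F)}, but not property \emph{(E)}.
Namely, if the projections of $g_0$ and $g_1$ are joined by a future directed timelike segment of length $d_0 > 4\pi$,
then $\dist(g_0,g_1) = d_0$ and there is no longest arc from $g_0$ to $g_1$.
In particular, no longest arc has length greater than $4\pi$.
\end{theorem}

\begin{corollary}
\label{crl-sharp}
Each of the implications \emph{(E)}$\Rightarrow$\emph{(H)} and \emph{(F)}$\Rightarrow$\emph{(E)} holds for all left-invariant (sub-)Lorentzian structures\\
\emph{(1)} on simply connected Lie groups of dimension $n$ if and only if $n \leqslant 4$,\\
\emph{(2)} on simply connected solvable Lie groups of derived length at most $s$ if and only if $s \leqslant 2$.
\end{corollary}

\begin{remark}
The proof of Theorem~\ref{th-equiv} uses that the cone and the length come from a quadratic form.
We make no claim about the generalized structures with arbitrary anti-norms studied in~\cite{lp,podobryaev}.
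\end{remark}

Section~\ref{sec-prelim} sets up an induction on the dimension.
Section~\ref{sec-estimates} contains the main estimates, which hold on any Lie group.
Their starting point is that large two-sided variations of admissible curves produce a coset of a one-parameter subgroup in the closure of the attainable set.
Theorem~\ref{th-equiv} is proved for solvable groups in Section~\ref{sec-solv} and for nonsolvable groups in Section~\ref{sec-sl2}.
Theorem~\ref{th-five} is proved in Section~\ref{sec-five}, independently of the preceding sections.

\section{\label{sec-prelim}Preliminaries}

Fix $T \in C$ with $q(T,T) = -1$. Fix a Euclidean norm on $\g$ such that $|aT + e|^2 = a^2 + q(e,e)$ for $e \in \Delta$ with $q(e,T) = 0$.
The section $U = \{u \in C \mid q(u,T) = -1\}$ is a unit ball centered at $T$ in an affine hyperplane of $\Delta$.
Any admissible curve can be parametrized so that its control lies in $U$.
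The length $\ell$ of its time interval is then called its \emph{duration}. It is comparable to the left-invariant Riemannian length.

For a compact set $K \subset G$, a \emph{$K$-curve} is a curve $g : [0,\ell] \to G$ with control $u(t) \in U$ such that $g(0) = \id$ and $g(\ell) \in K$.
We write $a \lesssim b$ if $a \leqslant cb$ with a constant $c$ independent of the $K$-curve and of $t$, and $a \asymp b$ if $a \lesssim b \lesssim a$.
Integrals without limits are taken over $[0,\ell]$. Consider one more property.

\smallskip
\noindent (B) For every compact set $K$, the durations of $K$-curves are bounded.
\smallskip

It does not depend on $T$, and it implies~(H). Indeed, a closed admissible curve could be traversed repeatedly.
Moreover, by the Filippov theorem~\cite[Ch.~10]{as}, curves from $\id$ with controls in $U$ and bounded duration form a compact family.
So Theorem~\ref{th-equiv} will follow from (F)$\Rightarrow$(B).

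Put $\A = \A^+_{\id}$ and $\dist(g) = \dist(\id,g)$. The sets $\A$ and $\overline{\A}$ are semigroups, and $\interior\A \neq \varnothing$ by the Krener theorem~\cite[Ch.~8]{as}.
Clearly, $\overline{\A} \cdot \interior\A \subset \A$.

We use the variations formula~\cite[Ch.~2]{as}, which is checked by differentiation.
If a curve $g$ starting at $\id$ has control $u$, then the curve starting at $\id$ with control $u + w$ is
\begin{equation}
\label{eq-variation}
h(t)g(t), \qquad \text{where} \qquad h^{-1}\dot h = \Ad_{g} w, \quad h(0) = \id.
\end{equation}
Along a $K$-curve put
$$
M(t) = \Ad_{g(t)}|_{\Delta} : \Delta \to \g, \qquad R(t) = \|M(t)\|,
$$
where $\|\cdot\|$ is the Hilbert--Schmidt norm.
The next lemma relates the growth of $\Ad$ to the distance. A similar relation with geodesic completeness was found in~\cite{efsz}.

\begin{lemma}
\label{lem-finite}
Assume \emph{(F)}. Then $\dist$ is bounded on $\A \cap K$ for every compact set $K$, and $\int R^{-1}dt \lesssim 1$ along $K$-curves.
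\end{lemma}

\begin{proof}
Let $a \in G$ and $b \in \interior\A$. If $g \in \A$ is close to $a$, then $g^{-1}ab \in \A$, so $\dist(g) \leqslant \dist(ab)$. This gives the first assertion.

Put $I = \int R^{-1}dt$ and $\delta(t) = I^{-1}R(t)^{-2}$. Consider the control $u + \delta T$.
Since $\int |M(\delta T)|\,dt \leqslant 1$, the new curve ends in a fixed compact set by~\eqref{eq-variation}.
Since $\nu(u + \delta T) \geqslant \sqrt{2\delta}$, its length is at least $\sqrt{2I}$. Hence $I \lesssim 1$.
\end{proof}

\begin{definition}
A subalgebra $\mathfrak{l} \subset \g$ is \emph{absorbed} if the corresponding connected subgroup $L$ satisfies $La \subset \overline{\A}$ for some $a \in G$.
\end{definition}

\begin{lemma}
\label{lem-quotient}
Assume \emph{(F)}. Let $L$ be a closed connected normal subgroup whose Lie algebra $\mathfrak{l}$ is absorbed.
Then $G/L$ carries a left-invariant (sub-)Lorentzian structure with property \emph{(F)}, and property \emph{(B)} for this structure implies \emph{(B)} for $G$.
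\end{lemma}

\begin{proof}
Multiplying $a$ by an element of $\interior\A$, we may assume that $La \subset \A$.
An admissible curve from $\id$ to $gl$, where $l \in L$, can be continued to $gl \cdot l^{-1}a = ga$.
Thus $\dist$ is bounded on each set $\A \cap gL$.

If $0 \neq N \in C \cap \mathfrak{l}$, then $\exp(T + sN) \in \exp(T)L$ and $\nu(T + sN) \to +\infty$ as $s \to +\infty$, which is impossible.
So $q$ is positive definite on $\Delta \cap \mathfrak{l}$.
The $q$-orthogonal complement $\Delta'$ of this subspace embeds into $\g/\mathfrak{l}$ and defines a structure on $G/L$ (we allow $\dim\Delta' = 1$).
Its admissible curves lift to $G$ with the same length, so it has property~(F).
If we choose $T \in \Delta'$, then admissible curves in $G$ project to admissible curves of the same duration.
\end{proof}

In a simply connected group, connected normal subgroups are closed and have simply connected quotients.
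So the class of groups in Theorem~\ref{th-equiv} is closed under such quotients.
By Lemma~\ref{lem-quotient} and induction on $\dim G$, it is enough to prove~(B) under the following assumption.

\smallskip
\noindent (A) Property (F) holds, and no nonzero ideal of $\g$ is absorbed.
\smallskip

\begin{lemma}
\label{lem-abelian}
Assume \emph{(A)}. Then no line contained in an abelian ideal of $\g$ is absorbed.
\end{lemma}

\begin{proof}
Let $V$ be an absorbed subspace of this ideal of maximal dimension, and let $\exp(V)a \subset \overline{\A}$. For $s \in \A$ we have
$$
\exp(V + \Ad_{as}V)\,asa = \exp(V)a \cdot s \cdot \exp(V)a \subset \overline{\A}.
$$
Hence $\Ad_{as}V = V$. The stabilizer of $V$ has nonempty interior, so it equals $G$. Thus $V$ is an ideal, and $V = 0$.
\end{proof}

\section{\label{sec-estimates}Estimates for the duration of admissible curves}

Put $\n = [\g,\g]$ and let $\pr : \g \to \g/\n$ be the projection. Note that $\pr \circ \Ad_g = \pr$.

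\begin{lemma}
\label{lem-twosided}
Assume that no line in $\n$ is absorbed.
Consider $K$-curves together with bounded measurable functions $v,w : [0,\ell] \to \Delta$ such that $u + \varepsilon v + \varepsilon^2 w \in C$ for $|\varepsilon| \leqslant 1$.
Then, uniformly in $v$ and $w$,
$$
\int |Mv|\,dt \lesssim 1 + \int |\pr v|\,dt + \Bigl(\int |Mw|\,dt\Bigr)^{1/2}.
$$
\end{lemma}

\begin{proof}
Otherwise there is a sequence of such data with
$$
I_n = \int |M_nv_n|\,dt \to \infty, \qquad \int |\pr v_n|\,dt = o(I_n), \qquad \int |M_nw_n|\,dt = o(I_n^2).
$$
Push the probability measure $I_n^{-1}|M_nv_n|\,dt$ forward to the unit sphere of $\g$ by the map $t \mapsto M_nv_n/|M_nv_n|$.
Passing to a subsequence, we may assume that these measures converge weakly and that the endpoints of the curves converge to a point $a$.
The integral of $|\pr(\cdot)|$ with respect to the limit measure is zero. So its support lies in $\n$. Take a vector $Y$ in this support.

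Fix $s \in \R$ and $\delta > 0$. Let $E_n$ be the set of times at which $M_nv_n/|M_nv_n|$ is at distance less than $\delta$ from $Y$, and put $J_n = \int_{E_n}|M_nv_n|\,dt$.
Then $\liminf J_n/I_n > 0$. On $E_n$ replace the control by $u_n + \varepsilon v_n + \varepsilon^2w_n$, where $\varepsilon = s/J_n \to 0$. In~\eqref{eq-variation} we get
$$
h^{-1}\dot h = s f_n(t)Y + e_n(t), \qquad f_n \geqslant 0, \quad \int f_n\,dt = 1, \quad \int |e_n|\,dt \leqslant |s|\delta + o(1).
$$
Apply~\eqref{eq-variation} again to compare $h$ with $\exp\bigl(sY\int_0^t f_n\bigr)$.
It shows that $h(\ell_n)\exp(-sY)$ is at Riemannian distance at most $c_s\delta + o(1)$ from $\id$, where $c_s$ depends only on $s$.
Letting $n \to \infty$ and then $\delta \to 0$, we obtain $\exp(sY)a \in \overline{\A}$. Since $s$ is arbitrary, the line $\R Y$ is absorbed, a contradiction.
\end{proof}

The next lemma shows that, under the same assumption and (F), the control cannot stay close to a vector of $\n$ for a long time.

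\begin{lemma}
\label{lem-commutator}
Assume that \emph{(F)} holds and no line in $\n$ is absorbed.
If $N \in U \cap \n$ and $\int |u - N|^2dt \lesssim 1$ along $K$-curves, then $\ell \lesssim 1$.
\end{lemma}

\begin{proof}
Since $\n \neq 0$, we have $\dim\Delta \geqslant 2$.
First apply Lemma~\ref{lem-twosided} with $w = 0$ and $v = \mathbf{1}_E\,u$.
We get $\int_E |Mu|\,dt \leqslant c + c\int_E|\pr u|\,dt$ for every measurable set $E$.
Taking $E = \{|Mu| > c|\pr u|\}$ and using $\pr N = 0$, we obtain
\begin{equation}
\label{eq-speed}
|Mu| \lesssim |u - N| + f, \qquad \text{where} \quad f \geqslant 0, \quad \int f\,dt \lesssim 1.
\end{equation}

Next, let $u^{\perp} \subset \Delta$ be the $q$-orthogonal complement of $u$.
Choose measurably a Euclidean unit vector $e(t) \in u(t)^{\perp}$ maximizing $|Me|$, and put $\beta = |Me|/R \leqslant 1$.
For $|\varepsilon| \leqslant \frac12$ the value of $q$ on $u + \varepsilon e + \varepsilon^2T$ is at most $\varepsilon^2 - 2\varepsilon^2 + 2|\varepsilon|^3 \leqslant 0$, and the $T$-component of this vector is positive.
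So the vector lies in $C$, and Lemma~\ref{lem-twosided} applies to $v = \frac12\beta e$, $w = \frac14\beta^2T$.
Put $I = \int\beta^2R\,dt$. Then $\int|Mv|\,dt = I/2$ and $\int |Mw|\,dt \leqslant I$.
Moreover, $\int\beta\,dt \lesssim \sqrt{I}$ by the Cauchy--Schwarz inequality and Lemma~\ref{lem-finite}. Hence $I \lesssim 1 + \sqrt{I}$, and therefore
\begin{equation}
\label{eq-beta}
\int \beta\,dt \lesssim 1.
\end{equation}

Let $P$ be the Euclidean orthogonal projection of $\Delta$ onto $N^{\perp}$. Put $\widehat M = M/R$ and $\varphi = \|\widehat MP\|$.
By the definition of $\beta$, there is an operator $M_1$ of rank one and norm one, with kernel $u^{\perp}$, such that $\|\widehat M - M_1\| \lesssim \beta$.
The number $\|M_1P\|$ is the sine of the Euclidean angle between $u^{\perp}$ and $N^{\perp}$, so $\|M_1P\| \asymp |u - N|$. Thus
\begin{equation}
\label{eq-phi}
\varphi \lesssim |u - N| + \beta, \qquad |u - N| \lesssim \varphi + \beta.
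\end{equation}

We have $\dot M = BM$ with $B = \ad(Mu)$, and $\|B\| \lesssim \varphi + \beta + f$ by~\eqref{eq-speed} and~\eqref{eq-phi}.
The function $F(X) = \langle BX,X\rangle/\|X\|$, $F(0) = 0$, on the space of operators $\Delta \to \g$ is Lipschitz with constant $3\|B\|$. Differentiation gives
$$
\dot\varphi = F(\widehat MP) - F(\widehat M)\,\|\widehat MP\|.
$$
The absolute value of the right-hand side is at most $2\|B\|\varphi$.
It is also $\lesssim \|B\|\beta$, because this expression vanishes when $\widehat M$ is replaced by the rank one operator $M_1$. Hence
$$
|\dot\varphi| \lesssim (\varphi + \beta + f)\min(\varphi,\beta) \leqslant (2\beta + f)\,\varphi.
$$
The value $\varphi(0)$ is positive and does not depend on the curve. So $\varphi \gtrsim 1$ by~\eqref{eq-speed}, \eqref{eq-beta} and the Gronwall inequality. Finally,
$\ell \lesssim \int\varphi^2dt \lesssim \int(|u - N|^2 + \beta)\,dt \lesssim 1$.
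\end{proof}

The existence theorem of~\cite{lp} uses one closed 1-form that is positive on the cone.
We will use several closed forms with exponential weights, and they may vanish on boundary rays.

\begin{lemma}
\label{lem-weights}
Let $\alpha_i,\lambda_i \in \Delta^*$ and $c_i > 0$, $i = 1,\dots,m$, satisfy $\alpha_i \neq 0$, $\alpha_i|_C \geqslant 0$, $\sum c_i = 1$ and $\sum c_i\lambda_i = 0$.
Put $\mu_i(t) = \int_0^t\lambda_i(u)\,dt$. Assume that along $K$-curves
$$
|\mu_i(\ell)| \lesssim 1, \qquad \int e^{\mu_i}\alpha_i(u)\,dt \lesssim 1, \qquad i = 1,\dots,m.
$$
Then either $\ell \lesssim 1$, or there is $N \in U$ such that $\int|u - N|^2dt \lesssim 1$ and $\sum_{\alpha_i(N) = 0}c_i > \frac12$.
\end{lemma}

\begin{proof}
Each $\alpha_i$ is either positive on the ball $U$ or vanishes at a single point $u_i \in U$. In the second case $\alpha_i(u) \gtrsim |u - u_i|^2$ on $U$.
If $\lambda_i(u_i) \neq 0$, replace $\alpha_i$ by a form $\alpha_i + s\lambda_i$ that is positive on $U$.
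The hypotheses are preserved, since $\int e^{\mu_i}\lambda_i(u)\,dt = e^{\mu_i(\ell)} - 1$, and the conclusion for the new forms implies the conclusion for the old ones.
So we may assume that $|\lambda_i| \lesssim \sqrt{\alpha_i}$ on $U$ for all $i$. We may also assume that $\ell \geqslant 1$.

Call $\sum_{\alpha_i(N) = 0}c_i$ the mass of a point $N \in U$. At most one point $N$ has mass greater than $\frac12$.
Put $\mathcal{I} = \{i \mid \alpha_i(N) = 0\}$ if such a point exists, and $\mathcal{I} = \varnothing$ otherwise. Put
$$
f = \sum e^{\mu_i}\alpha_i(u), \qquad \mu = \max_i\mu_i \geqslant 0, \qquad E = \{t \mid \mu(t) = \mu_i(t) \text{ for some } i \in \mathcal{I}\}.
$$
We have $\int f\,dt \lesssim 1$, and $|u - N|^2 \lesssim f$ on the closed set $E$. So it suffices to bound the measure of $E' = [0,\ell] \setminus E$.

For almost every $t \in E'$ there is $i \notin \mathcal{I}$ with $\mu = \mu_i$ and $\dot\mu = \lambda_i(u)$.
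There is also $j$ such that $\mu_j \geqslant -\mu$ and $\alpha_i + \alpha_j > 0$ on $U$.
Indeed, if $\alpha_i > 0$, take $j = i$. Otherwise the mass of $u_i$ is at most $\frac12$.
If all $j$ with $\alpha_j(u_i) > 0$ satisfied $\mu_j < -\mu$, we would get $\sum c_j\mu_j < 0$, which is false. It follows that
$$
f \gtrsim e^{\mu}\alpha_i(u) + e^{-\mu} \geqslant 2\sqrt{\alpha_i(u)} \gtrsim |\dot\mu|, \qquad \text{whence} \qquad \int_{E'}\bigl(e^{-\mu} + |\dot\mu|\bigr)dt \lesssim 1.
$$
Let $t_0$ be the left endpoint of a component of $E'$. If $t_0 = 0$, then $\mu(t_0) = 0$.
Otherwise $\mu(t_0) = \mu_i(t_0) = \mu_j(t_0)$ for some $i \in \mathcal{I}$ and $j \notin \mathcal{I}$.
Then $\alpha_i + \alpha_j > 0$ on $U$, so $f \gtrsim e^{\mu(t_0)}$ for $|t - t_0| \leqslant 1$. Hence $\mu(t_0) \lesssim 1$ in both cases.
Therefore $\mu \lesssim 1$ on $E'$, and the measure of $E'$ is bounded.
\end{proof}

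\section{\label{sec-solv}Sub-Lorentzian structures on solvable Lie groups}

Let $G$ be a solvable group as in Theorem~\ref{th-equiv}. Since $\n$ is nilpotent, either $\n$ is abelian, or $\dim\g = 4$ and $\n$ is the Heisenberg algebra $\h_3$.
In the second case we denote the center of $\n$ by $\R Z$.

A covector $\lambda \in \g^*$ vanishing on $\n$ integrates to a homomorphism $G \to \R$, denoted by the same letter.
For a left-invariant 1-form $\alpha$, the form $e^{\lambda}\alpha$ is closed if and only if
\begin{equation}
\label{eq-cocycle}
\alpha([X,Y]) = \lambda(X)\alpha(Y) - \lambda(Y)\alpha(X), \qquad X,Y \in \g.
\end{equation}
Call $(\alpha,\lambda)$ \emph{a positive pair} if $\lambda|_{\n} = 0$, $\alpha \neq 0$, $\alpha|_C \geqslant 0$ and~\eqref{eq-cocycle} holds.
Then $\Ker\alpha$ is a subalgebra, so $\alpha|_{\Delta} \neq 0$.
Let $\Lambda$ be the set of all $\lambda$ that occur in positive pairs.

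We need a theorem of J.\,D.~Lawson~\cite{lawson}, see also~\cite{sachkov-survey}.
Suppose that a cone generates the Lie algebra of a simply connected solvable group and lies in no closed half-space bounded by a subalgebra.
Then its exponentials generate the whole group as a semigroup.
Next, a subalgebra of codimension one in a solvable Lie algebra is the preimage of such a subalgebra under a homomorphism onto $\R$ or onto the two-dimensional nonabelian algebra~\cite{hofmann}.
Hence it is the kernel of a form $\alpha$ satisfying~\eqref{eq-cocycle} with $\lambda|_{\n} = 0$.
Thus \emph{if a generating cone has no positive pairs, then its attainable set is the whole group}.

\begin{lemma}
\label{lem-hull}
If \emph{(F)} holds, then $0$ lies in the convex hull of $\Lambda$.
\end{lemma}

\begin{proof}
Assume the contrary. Since $0 \notin \Lambda$, we have $\pr C = \g/\n$, and $\alpha|_{\n} \neq 0$ for every positive pair.
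By~\eqref{eq-cocycle}, each $\lambda \in \Lambda$ is then a weight of the action of $\g$ on $\n$, so $\Lambda$ is finite.
Since $\pr(T + C) = \g/\n$, there is $X \in T + C$ such that $\lambda(X) < 0$ for all $\lambda \in \Lambda$. Put $g = \exp X$, and consider the subalgebra
$$
\m = \{Y \in \g \mid \Ad_g^nY \to 0 \text{ as } n \to +\infty\} \subset \n.
$$
It suffices to find $h \in \A$ such that $gh = \exp Y$ with $Y \in \m$. Indeed, the sequence
$$
g^nh^n = \exp(\Ad_g^{n-1}Y)\cdots\exp(\Ad_gY)\exp(Y)
$$
then converges, while $\dist(g^nh^n) \geqslant n\nu(X) \geqslant n$. This contradicts Lemma~\ref{lem-finite}.

Let $\mathfrak{k}$ be an ideal with $\m \subset \mathfrak{k} \subset \n$. We claim that $\A$ projects onto $G/\exp\mathfrak{k}$.
Otherwise Lawson's theorem gives a positive pair with $\alpha|_{\mathfrak{k}} = 0$.
Then $\lambda(X) < 0$ is an eigenvalue of $\ad X$ on $\n/\mathfrak{k}$, which contradicts $\m \subset \mathfrak{k}$.
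If $\m$ is an ideal, we take $\mathfrak{k} = \m$ and obtain $h$. This is always the case for abelian $\n$, because then $\g$ acts on $\n$ by commuting operators.

Suppose that $\m$ is not an ideal. Then $\n = \h_3$ and $\m \neq 0$, so $\g = \R X + \n$ and $Z \notin \m$. Hence $\m$ is a line.
Take $\mathfrak{k} = \m + \R Z$. The set $\interior\A$ contains a shift of $\A$, so it also projects onto $G/\exp\mathfrak{k}$.
Thus there is $h_0 \in \interior\A$ such that $gh_0 = \exp(Y_1 + cZ) \in \interior\A$ with $Y_1 \in \m$.
Perturbing $h_0$, we may assume that $Y_1 \neq 0$. Choose $Y_2 \in \n$ with $[Y_1,Y_2] = Z$. For all small $|\varepsilon|$ and all $j \geqslant 1$, the set $\A$ contains
$$
\exp(Y_1 - \varepsilon Y_2 + cZ)^j\exp(Y_1 + \varepsilon Y_2 + cZ)^j = \exp\bigl(2jY_1 + (2jc + \varepsilon j^2)Z\bigr).
$$
So $\exp(2jY_1 - cZ) \in \A$ for large $j$, and we take $h = h_0\exp(2jY_1 - cZ)$.
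\end{proof}

\begin{proof}[Proof of Theorem~\emph{\ref{th-equiv}} for solvable groups]
Assume~(A), and suppose that the durations of $K$-curves are unbounded for some $K$.
By Lemma~\ref{lem-hull}, there are positive pairs $(\alpha_i,\lambda_i)$ and numbers $c_i > 0$ with $\sum c_i = 1$ and $\sum c_i\lambda_i = 0$.
Since $G$ is simply connected, $e^{\lambda_i}\alpha_i = dx_i$ for functions $x_i$ with $x_i(\id) = 0$.
Thus Lemma~\ref{lem-weights} applies and gives $N \in U$ with $\int|u - N|^2dt \lesssim 1$. In particular,
\begin{equation}
\label{eq-root}
\int_0^t|u - N|\,dt \lesssim \sqrt{t}.
\end{equation}
The vector $\int\pr u\,dt$ is the image of $g(\ell)$ in $G/[G,G]$, so it is bounded. Hence $\ell\,|\pr N| \lesssim 1 + \sqrt{\ell}$, and $N \in \n$.
By Lemma~\ref{lem-commutator}, some line $\R Y \subset \n$ is absorbed, say $\exp(\R Y)a \subset \overline{\A}$.
If $\n$ is abelian, this contradicts Lemma~\ref{lem-abelian}. So let $\n = \h_3$.

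Suppose that $\alpha_1|_{\n} \neq 0$. We have $x_1 \geqslant 0$ on $\overline{\A}$ and $x_1(\exp(sY)a) = s\alpha_1(Y) + x_1(a)$. Hence $Y \in \n \cap \Ker\alpha_1$.
By~\eqref{eq-cocycle} this subspace is an ideal of $\g$. It is nilpotent and two-dimensional, so it is abelian. This again contradicts Lemma~\ref{lem-abelian}.

Thus $\alpha_1|_{\n} = 0$. Normalize $\alpha_1$ by $\alpha_1(T) = 1$, and put $D = \ad T|_{\n}$.
Write $g(t) = n(t)\exp(\tau(t)T)$ with $n(t) \in \exp\n$. Then $\dot\tau = \alpha_1(u) \geqslant 0$, so $0 \leqslant \tau \leqslant \tau(\ell) \lesssim 1$. Moreover,
\begin{equation}
\label{eq-heis}
n^{-1}\dot n = e^{\tau D}\bigl(u - \alpha_1(u)T\bigr) = e^{\tau D}N + O(|u - N|).
\end{equation}
Let $Y_1,Y_2,Z$ be a basis of $\n$ with $[Y_1,Y_2] = Z$. There are three cases.

\emph{Case} 1: $N \in \R Z$. By~\eqref{eq-root} and~\eqref{eq-heis}, the coordinates of $W = \log n(t)$ in this basis are $O(\sqrt t)$, $O(\sqrt t)$, $O(t)$.
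We have $\Ad_n = 1 + \ad W + \frac12(\ad W)^2$, and $(\ad W)^2$ does not depend on the third coordinate.
So $R(t) \lesssim 1 + t$, and Lemma~\ref{lem-finite} gives $\ell \lesssim 1$.

\emph{Case} 2: $N \notin \R Z$, and the eigenvalues of $D$ on $\n/\R Z$ are real.
There is a linear function $\xi$ on $\n/\R Z$ such that $\xi(e^{\tau D}N) > 0$ for all $\tau$.
Namely, let $\xi(N) = 1$, and if $N$ is not an eigenvector modulo $Z$, let $\xi$ vanish on an eigenvector.
The number $\xi(\log n(\ell)) = \int\xi(n^{-1}\dot n)\,dt$ is bounded. So~\eqref{eq-root} and~\eqref{eq-heis} give $\ell \lesssim 1 + \sqrt{\ell}$.

\emph{Case} 3: $N \notin \R Z$, and these eigenvalues are not real. Then the direction of $e^{\tau D}N$ modulo $Z$ keeps rotating.
Choose $0 < \tau_1 < \dots < \tau_8$ and positive multiples $W_j$ of $e^{\tau_jD}N$ that are equal modulo $Z$ to
$$
Y_1,\ Y_2,\ -Y_1,\ -Y_2,\ Y_2,\ Y_1,\ -Y_2,\ -Y_1.
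$$
Alternating the controls $T$ and $N$, we see that $\exp(s_1W_1)\cdots\exp(s_8W_8)\exp(\tau_8T) \in \A$ for all $s_j \geqslant 0$.
Let either the first four or the last four numbers $s_j$ be equal to $s \geqslant 0$, and let the others be zero.
The product of the first eight factors is then $\exp((s^2 + c's)Z)$ or $\exp((-s^2 + c''s)Z)$ with constants $c',c''$.
So the ideal $\R Z$ is absorbed, contrary to~(A).

Each case leads to a contradiction.
\end{proof}

\section{\label{sec-sl2}Sub-Lorentzian structures on nonsolvable Lie groups}

A nonsolvable simply connected group of dimension at most four is $\mathrm{SU}_2 \times \R^k$ or $\widetilde{\SL}_2(\R) \times \R^k$ with $k \in \{0,1\}$.
For $\mathrm{SU}_2 \times \R^k$ the function $R$ is bounded, so (F)$\Rightarrow$(B) by Lemma~\ref{lem-finite}.

Let $G = \widetilde{\SL}_2(\R) \times \R^k$. Denote by $\zeta$ the projection to the second factor and its differential, with $\zeta = 0$ if $k = 0$.
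The right action of $\SL_2(\R)$ on the lines $\R(\cos\theta,\sin\theta)$ lifts to a right action of $G$ on $\R \ni \theta$.
Along a curve with control $u$, the function $\theta(t) = \theta_0 \cdot g(t)$ satisfies $\dot\theta = p_{\theta}(u)$, where $p_{\theta} \in \g^*$ is $\pi$-periodic in $\theta$.
The kernel of $p_{\theta}$ is a proper subalgebra, so $p_{\theta}|_{\Delta} \neq 0$.

\begin{lemma}
\label{lem-positive}
If $p_{\theta_1}|_C \geqslant 0$ and $p_{\theta_2}|_C \leqslant 0$ for some $\theta_1,\theta_2$, then \emph{(B)} holds.
\end{lemma}

\begin{proof}
These points are distinct modulo $\pi$, so after a conjugation $\theta_1 = 0$ and $\theta_2 = \pi/2$.
Then the matrix entries $u_{12}$ and $u_{21}$ are nonnegative on $C$.
Put $\mu = 2\int_0^tu_{11}\,dt$, and write the image of $g(t)$ in $\SL_2(\R)$ as $A(t)\diag(e^{\mu/2},e^{-\mu/2})$. Then
$$
\dot A = A\left(\begin{array}{cc} 0 & e^{\mu}u_{12} \\ e^{-\mu}u_{21} & 0 \end{array}\right).
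$$
So the entries of $A$ are nonnegative and nondecreasing, and $A_{11},A_{22} \geqslant 1$.
For a $K$-curve it follows that $\mu(\ell)$ and $A(\ell)$ are bounded.
Moreover, $\int e^{\mu}u_{12}\,dt \leqslant A_{12}(\ell)$ and $\int e^{-\mu}u_{21}\,dt \leqslant A_{21}(\ell)$.

If $\ell$ is unbounded, then Lemma~\ref{lem-weights} with $c_1 = c_2 = \frac12$ gives $N \in U$ with $N_{12} = N_{21} = 0$ and $\int|u - N|^2dt \lesssim 1$.
Since $\int u_{11}\,dt$ and $\int\zeta(u)\,dt$ are bounded, also $N_{11} = \zeta(N) = 0$. Thus $N = 0$, which is impossible.
\end{proof}

For $g \in G$ put
$$
\chi(g) = \max_{\theta}|\theta \cdot g - \theta| + |\zeta(g)|.
$$
This function is subadditive, $\chi(g^{-1}) = \chi(g)$, and $\chi$ is proper on the center $\mathbb{Z} \times \R^k$ of $G$.
The group acts by increasing maps that commute with the shift by $\pi$.
Hence any two values of $\theta \cdot g - \theta$ differ by at most $\pi$, and $\chi(gsg^{-1}) \leqslant \chi(s) + \pi$.

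\begin{lemma}
\label{lem-strip}
Assume that \emph{(F)} holds and \emph{(B)} fails. Then for every $c > 0$ there is $a \in G$ such that $ga \in \A$ whenever $\chi(g) \leqslant c$.
Consequently, $\dist$ is bounded on $\A \cap \{\chi \leqslant c\}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-positive}, either $\max_U p_{\theta} > 0$ for all $\theta$, or $\min_U p_{\theta} < 0$ for all $\theta$.
So the image $\A'$ of $\A$ in $\PSL_2(\R)$ is transitive on the projective line.
It is known that then $\A' = \PSL_2(\R)$, see~\cite{sanmartin}; here is a short argument.
The interior of $\A'$ contains an elliptic or a hyperbolic element $b$. In the second case write $b = \diag(\lambda,\lambda^{-1})$, $\lambda > 1$, in a suitable basis.
By transitivity there is $s \in \A'$ with $s_{11} = 0$, and then $\tr(b^ns) \to 0$.
So in both cases $\interior\A'$ contains an elliptic element. Hence it contains an element of finite order, and hence the identity. Thus $\A' = \PSL_2(\R)$.

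It follows that $\interior\A$ also projects onto $\PSL_2(\R)$. So any compact subset of $\PSL_2(\R)$ is covered by the image of a compact subset of $\A$.
Moreover, $\interior\A$ contains a central element $z$. If $V$ is a neighborhood of $\id$ with $Vz \subset \A$, then $V^nz^n \subset \A$. Therefore
\begin{equation}
\label{eq-shift}
\text{for any compact set } K' \subset G \text{ there is } a \in G \text{ such that } K'a \subset \A.
\end{equation}

We claim that every element of $\PSL_2(\R)$ has a preimage in $\A \cap \{\chi \leqslant c_0\}$ for some constant $c_0$.
Let the durations of $K$-curves be unbounded. By Lemma~\ref{lem-finite}, the points $g(t)$ of these curves have unbounded images in $\PSL_2(\R)$.
Take $s \in \A$ projecting to the matrix of rotation through $\pi/2$, and consider the elements
$$
x = g(t) \cdot s \cdot g(t)^{-1}g(\ell) \in \A.
$$
They satisfy $\chi(x) \lesssim 1$. The operator norm of the matrix of $g(t)sg(t)^{-1}$ is the square of that of $g(t)$.
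So the norms of the matrices of $x$ are unbounded. They depend continuously on $t$ and are bounded at $t = 0$, so they take all sufficiently large values.
Elements of $\PSL_2(\R)$ with equal norms differ by left and right multiplication by rotations.
The group of rotations, as well as the remaining bounded part of $\PSL_2(\R)$, is covered by the image of a compact subset of $\A$. This proves the claim.

Now any $g$ with $\chi(g) \leqslant c$ is a product of an element of $\A$ and a central element with $\chi \leqslant c + c_0$.
Applying~\eqref{eq-shift} to the set of these central elements, we get the required $a$.
If also $g \in \A$, then $g^{-1}a \in \A$ gives $\dist(g) \leqslant \dist(a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\emph{\ref{th-equiv}} for $\widetilde{\SL}_2(\R) \times \R^k$]
Assume~(A), and suppose that~(B) fails. Call a pair $(\theta,u) \in \R \times U$ \emph{an equilibrium} if $p_{\theta}(u) = 0$.

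First, there is no equilibrium $(\theta_0,u_0)$ with $\zeta(u_0) = 0$.
Suppose that there is one, and shift the coordinate so that $\theta_0 = 0$. Note that $\nu(T + \sigma u_0) \geqslant \sqrt{2\sigma}$ for $\sigma \geqslant 0$.
If the function $\theta \mapsto p_{\theta}(T + \sigma u_0)$ has a zero, then $\chi(\exp(T + \sigma u_0)) \leqslant \pi + |\zeta(T)|$.
By Lemma~\ref{lem-strip}, this cannot happen for large $\sigma$.
Therefore $p_0(T) \neq 0$, and $p_{\theta}(u_0)$ does not change sign, so $p_{\theta}(u_0) = O(\theta^2)$.
Let $p_0(T) > 0$, the other case being symmetric.
For small $\kappa,\theta_1 > 0$, the feedback control $T + \kappa\theta^{-2}u_0$ gives
$$
\tfrac12p_0(T) \leqslant \dot\theta \leqslant 2p_0(T) \qquad \text{for} \quad 0 < \theta \leqslant \theta_1.
$$
Use it to steer $\theta$ from $\varepsilon$ to $\theta_1$. The time needed is bounded as $\varepsilon \to +0$.
So $\chi$ is bounded at the endpoints of the corresponding curves in $G$.
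But their lengths are at least a positive constant times $\log(\theta_1/\varepsilon)$. This contradicts Lemma~\ref{lem-strip}.

Second, there are no two equilibria $(\theta_{\pm},u_{\pm})$ with $\zeta(u_-) < 0 < \zeta(u_+)$.
Otherwise $k = 1$, and every element of the central factor $\R$ can be written as $\exp(su_{\pm})\,g$ with $s \geqslant 0$ and $\zeta(g) = 0$.
Here $g$ fixes $\theta_{\pm}$, so $\chi(g) \leqslant \pi$. By Lemma~\ref{lem-strip} the center of $\g$ is absorbed, contrary to~(A).

Changing the sign of $\zeta$ if necessary, we conclude that $\zeta(u) > 0$ at all equilibria, if there are any.
So for each $\theta$ the compact convex set $\{(p_{\theta}(u),\zeta(u)) \mid u \in U\}$ is disjoint from the ray $\{0\} \times (-\infty,0]$.
By separation, $\gamma p_{\theta} + \zeta > 0$ on $U$ for some $\gamma \in \R$.
A partition of unity gives a continuous periodic function $\gamma(\theta)$ such that $\gamma(\theta)p_{\theta} + \zeta \geqslant c > 0$ on $U$ for all $\theta$.
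Integrating along a $K$-curve with $\theta(t) = 0 \cdot g(t)$, we get
$$
c\,\ell \leqslant \int_0^{\theta(\ell)}\gamma(\theta)\,d\theta + \zeta(g(\ell)) \lesssim 1.
$$
Thus (B) holds, a contradiction. This completes the proof of Theorem~\ref{th-equiv}.
\end{proof}

\section{\label{sec-five}Lorentzian structures on a five-dimensional solvable Lie group}

By~\eqref{eq-metrics}, the projection $G_5 \to \R^{1,2}$ maps admissible curves to admissible curves and does not decrease the length.
So for both metrics the distance does not exceed the Minkowski distance between the projections. In particular, (F) holds.
For both metrics, admissible curves with fixed endpoints can come arbitrarily close to $r = 0$ and return.
We will see that maximizing sequences do this for $q_1$, while for $q_0$ they need not.

\begin{proof}[Proof of assertion~\emph{(2)} of Theorem~\emph{\ref{th-five}}]
After a left shift, the segment has the form
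$$
x = vt, \qquad y = \tfrac12(v^2 + m^2)t, \qquad t \in [0,t_1], \qquad mt_1 = d_0 > 4\pi.
$$
Its lifts along which $\omega_2 + \omega_4 = 0$ are given by $r = s^2$, $b = v + 2\dot s/s$, where $s(t)$ is a positive function.
The value of $\omega_3 + \omega_5$ on the velocity of such a lift equals
$$
w[s] = 2s\ddot s + \tfrac12m^2s^2.
$$
If $|w[s]| \leqslant m$, then the lift is admissible and has length $\int_0^{t_1}\sqrt{m^2 - w[s]^2}\,dt$.
The points $g_0$ and $g_1$ prescribe $s > 0$ and $\dot s$ at $t = 0$ and $t = t_1$.

An admissible curve of length $d_0$ from $g_0$ to $g_1$ would project onto the segment, and both $\omega_2 + \omega_4$ and $\omega_3 + \omega_5$ would vanish along it.
This would give a positive solution of
\begin{equation}
\label{eq-oscillator}
\ddot s + \tfrac14m^2s = 0
\end{equation}
on $[0,t_1]$. But the zeros of any nonzero solution are spaced by $2\pi/m$. So there is no such curve.

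It remains to construct curves with lengths tending to $d_0$.
The solution of~\eqref{eq-oscillator} with the prescribed data at $0$ changes sign on $(0,t_1/2)$, and the solution with the prescribed data at $t_1$ changes sign on $(t_1/2,t_1)$.
Joining them through negative values, we get a smooth function $\sigma$ on $[0,t_1]$ that has the prescribed boundary data and satisfies~\eqref{eq-oscillator} wherever it is positive.

Fix $\kappa > 0$. There is a positive function $\Phi$ on $\R$ with Lipschitz derivative such that
$$
\Phi(\xi) = \xi \ \text{ for } \xi \geqslant 1, \qquad 0 \leqslant \Phi' \leqslant 1, \qquad 0 \leqslant 2\Phi\Phi'' \leqslant \kappa.
$$
Indeed, solve $2\Phi\Phi'' = \kappa$ to the left of $\xi = 1$ with $\Phi(1) = \Phi'(1) = 1$. Then $(\Phi')^2 = 1 + \kappa\log\Phi$, so $\Phi \geqslant e^{-1/\kappa}$.
While $\Phi' > 0$ we have $\Phi'' \geqslant \kappa/2$, so $\Phi'$ reaches zero at some point. To the left of this point let $\Phi$ be constant.

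For small $\varepsilon > 0$, the positive function $s = \varepsilon\Phi(\sigma/\varepsilon)$ has the prescribed boundary data.
Where $\sigma > \varepsilon$, we have $w[s] = 0$. Elsewhere $s \leqslant \varepsilon$ and
$$
|w[s]| = \bigl|2\Phi\Phi''\dot\sigma^2 + 2s\Phi'\ddot\sigma + \tfrac12m^2s^2\bigr| \leqslant \kappa\max\dot\sigma^2 + O(\varepsilon).
$$
Thus $w[s]$ can be made uniformly small, and $\dist(g_0,g_1) = d_0$.
Finally, the endpoints of any admissible curve of length greater than $4\pi$ satisfy $d_0 > 4\pi$. So such a curve is not a longest arc.
\end{proof}

\begin{remark}
Assertion~(2) also holds for a contact sub-Lorentzian structure, namely for the restriction of $q_1$ to the kernel of $\omega = \omega_2 + \omega_4 - \omega_3 - \omega_5$.
Indeed, $d\omega = (\omega_1 - \omega_2 - \omega_4)\wedge\omega_5 - \omega_4\wedge\omega_3$, so $\omega\wedge d\omega\wedge d\omega \neq 0$.
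The curves constructed above become tangent to $\Ker\omega$ if we keep $b$ and put $r = s^2/(1 - \int_0^tw[s])$. Their lengths still tend to $d_0$.
The value $r(t_1)$ changes by a factor close to $1$. To restore it, multiply $\sigma$ on its last interval of positivity by a constant from $[\frac12,2]$, chosen by the intermediate value theorem. This does not change $b(t_1)$.
\end{remark}

Now consider the metric $q_0$. In terms of $\eta = x + \log r$ it has the form
$$
q_0 = -2\,dt\,dy + dx^2 + (d\eta - b\,dt)^2 + r^2db^2, \qquad r = e^{\eta - x}.
$$
This is the Eisenhart lift of the mechanical system with coordinates $Q = (x,\eta,b)$ and action
$$
J(Q) = \int_0^{t_1}\mathcal{L}\,dt, \qquad \mathcal{L} = \tfrac12\bigl(\dot x^2 + (\dot\eta - b)^2 + r^2\dot b^2\bigr).
$$
For such lifts the longest arcs correspond to minimizers of the action, see~\cite{minguzzi}. Our action is not coercive, because it degenerates as $r \to 0$.
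As in variational problems with collisions~\cite{gordon}, we add a small strong-force term.
We then remove it by means of a monotonicity formula, suggested by the entropy estimates for the thin film equation~\cite{bernis-friedman}.

\begin{lemma}
\label{lem-action}
For any $t_1 > 0$ and any $Q(0),Q(t_1) \in \R^3$, the action $J$ attains its minimum over $H^1$-curves with these endpoints, and the minimizer is smooth.
\end{lemma}

\begin{proof}
In this proof integrals without limits are taken over $[0,t_1]$. For $0 < \delta \leqslant 1$ put $J_{\delta} = J + \frac{\delta}{2}\int r^{-2}dt$.
We have $(\int|\dot b|\,dt)^2 \leqslant \int r^2\dot b^2dt \int r^{-2}dt$. So on a sublevel set of $J_{\delta}$ the functions $b$, $x$, $\eta$ are uniformly bounded, and hence they are bounded in $H^1$.
By the direct method, $J_{\delta}$ has a minimizer $Q_{\delta}$, and it is smooth. Clearly, $\limsup_{\delta \to 0}J_{\delta}(Q_{\delta}) \leqslant \inf J$.

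It suffices to bound $\int\dot b^2dt$ for $Q_{\delta}$ along some sequence $\delta \to 0$.
Then this sequence is bounded in $H^1$, and its weak limit point minimizes $J$. The minimizer is smooth, since $\mathcal{L}$ is smooth and its part quadratic in velocities is positive definite.
Below, all bounds are uniform in $\delta$.

Put $w = \dot\eta - b$ and $p = r^2\dot b$. The Euler--Lagrange equations for $Q_{\delta}$ are
\begin{equation}
\label{eq-el}
\dot p = -w, \qquad \dot w = -\ddot x = r^2\dot b^2 - \delta r^{-2}.
\end{equation}
So $\dot w$ and $\ddot x$ are bounded in $L^1$. Since $w$ and $\dot x$ are bounded in $L^2$, they are uniformly bounded.
Put $\rho = \exp\int_0^tb\,dt$. Since $\dot r/r = b + w - \dot x$, we have $r \asymp \rho$ and $|\dot r| \lesssim |\dot\rho| + \rho$.

Integrate the identity $\frac{d}{dt}(\rho^2b^3) = 2\rho^2b^4 + 3\rho^2b^2\dot b$. The boundary terms are bounded, and $\rho\dot b$ is bounded in $L^2$.
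By the Cauchy--Schwarz inequality, $\rho b^2$ is bounded in $L^2$. Hence so is $\ddot\rho = \rho\dot b + \rho b^2$.
Passing to a subsequence, we may assume that $\rho \to \rho_0 \geqslant 0$ in $C^1$.
The functions $p$ are uniformly Lipschitz, and $\int p^2\rho^{-2}dt \lesssim 1$. So we may also assume that $p \to p_0$ uniformly.

The compact set $\Sigma = \{\rho_0 = 0\}$ lies in $(0,t_1)$, so $\dot\rho_0 = 0$ on $\Sigma$.
Also $p_0 = 0$ on $\Sigma$. This follows from the Fatou lemma, since $\rho_0^{-2}$ is not integrable near any point of $\Sigma$.
Therefore $\Sigma$ can be covered by finitely many disjoint open intervals $I_j \subset (0,t_1)$ on which, for small $\delta$, the function
$$
e = 4p + 8\dot r^2
$$
satisfies $|e| \leqslant \frac12$. Outside these intervals $r \gtrsim 1$ for small $\delta$, so $\dot b = p/r^2$ is bounded there.

Put $a = \dot r/r$ and
$$
\Psi = \frac{2pa - w}{r^2} + \frac43a^3.
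$$
By~\eqref{eq-el} we have $\dot a = \dot b + 2\dot w$, and
$$
\dot\Psi = 2\dot b\,\dot a - \frac{\dot w}{r^2} + 4a^2(\dot a - \dot b) = 2\dot b^2 - (1 - e)\frac{\dot w}{r^2} = (1 + e)\,\dot b^2 + (1 - e)\,\frac{\delta}{r^4}.
$$
Thus $\dot b^2 \leqslant 2\dot\Psi$ on each $I_j$. At the endpoints of $I_j$ we have $r \gtrsim 1$, so $\Psi$ is bounded there. Hence $\int\dot b^2dt \lesssim 1$.
\end{proof}

\begin{proof}[Proof of assertion~\emph{(1)} of Theorem~\emph{\ref{th-five}}]
Let $g_1 \in \A^+_{g_0}$. After a left shift, $t = y = 0$ at $g_0$. Let $t_1 \geqslant 0$ and $y_1$ be the values of $t$ and $y$ at $g_1$.
Denote by a prime the derivative with respect to the parameter of an admissible curve. Where $t' = 0$, we have $Q' = 0$, $y' \geqslant 0$ and $\nu = 0$.
So if $t_1 = 0$, then every admissible curve from $g_0$ to $g_1$ has zero length and is a longest arc.

Let $t_1 > 0$. Along a Lipschitz admissible curve $|Q'|^2 \leqslant ct'$ for some $c$, so $Q$ is an $H^1$-function of $t$.
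Where $t' > 0$, we have $\nu^2 = 2t'(y' - \mathcal{L}t')$.
Hence $J(Q) \leqslant y_1$, and by the Cauchy--Schwarz inequality the length is at most $\sqrt{2t_1(y_1 - J(Q))}$.
Conversely, for a smooth curve $Q(t)$ with $J(Q) \leqslant y_1$, the equation
\begin{equation}
\label{eq-lift}
\dot y = \mathcal{L} + \frac{y_1 - J(Q)}{t_1}
\end{equation}
defines an admissible curve of exactly this length. Applying this to the minimizer from Lemma~\ref{lem-action}, we get a longest arc. Thus (E) holds.

Now let $t_1 = 2$. For $0 < \varepsilon \leqslant 1$ consider the curves
$$
x = 0, \qquad r = (t - 1)^2 + \varepsilon t^2(2 - t)^2, \qquad \eta = \log r, \qquad b = \dot r/r.
$$
Their endpoints do not depend on $\varepsilon$. We have $|\dot r| \leqslant 2|t - 1|$, so $r\dot b = \ddot r - \dot r^2/r$ is uniformly bounded, and so is the action.
For a large fixed $y_1$, formula~\eqref{eq-lift} gives admissible curves with common endpoints $g_0$ and $g_1$.
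Since $r(1) = \varepsilon$, the set $\A^+_{g_0} \cap \A^-_{g_1}$ is not compact.
\end{proof}

\begin{proof}[Proof of Corollary~\emph{\ref{crl-sharp}}]
In view of Theorems~\ref{th-equiv} and~\ref{th-five}, it remains to give examples of dimension $n > 5$. Take the products of $(G_5,q_k)$ with the Euclidean space $\R^{n-5}$.
For $k = 0$, a free particle is added to the mechanical system, and the proof of assertion~(1) is unchanged.
For $k = 1$, the projection to $G_5$ does not decrease the length, so (F) holds.
A longest arc between two points of $G_5 \times \{0\}$ would project to a longest arc in $G_5$, so (E) fails.
\end{proof}

\end{document}
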